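# The Computational Price of Aggregation in Learning with Label Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning with Label Proportions (LLP), labels are revealed only through their averages over random bags of size $k$. Under square loss, this is known to multiply the sample complexity by about $k$, both for empirical risk minimization and for gradient descent on linear models. We ask whether the factor is still $k$ when the model is nonlinear and the learner must be efficient. We answer this question, within the low-degree framework, for a single neuron with Gaussian inputs in dimension $d$.

The answer is an explicit threshold $n^\star(d,k)$, read off a convex polygon attached to the link function. We give a polynomial-time algorithm that learns from $\widetilde O(n^\star)$ examples. We also prove that $n^\star$ is the threshold for low-degree polynomial learners, up to a factor $d^{o(1)}$. With binary labels the price of aggregation is always $k$. With three label values it can be $k^{3/2},k^{5/3},k^{7/4},\dots$ or $k^2$, although a factor $k$ still suffices for exhaustive search.

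## 1 Introduction

In LLP, a training set of $n=mk$ examples is split into $m$ bags of size $k$. The learner sees every feature vector, but only the average label of each bag, and must still predict individual labels. The setting arises when labels are pooled for reasons of privacy or cost. The pooled quantity need not be a bit: it may be a number of purchases or an amount spent.

Our starting point is the work of Busa-Fekete et al. (2025), who give two algorithms reaching regret $\beta$ from $n=\widetilde O(k/\beta)$ examples in realizable settings. Their empirical risk minimizer handles any finite class, but searches the whole class. Their gradient method is efficient and allows real labels, but handles only linear predictors. Both pay a factor of about $k$ for aggregation. Their experiments, on the other hand, train neural networks, where the model is nonlinear and search is out of reach. This suggests a question:

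> What does aggregation cost a learner that must fit a nonlinear model efficiently?

We study the simplest such model. The feature vector $x$ is standard Gaussian in $\mathbb R^d$, and the label depends only on $z=w\cdot x$ for an unknown unit vector $w$. Let $r(\ell)$ be the lowest power of the label that is correlated with the Hermite polynomial $\mathrm{He}_\ell(z)$. We show that the threshold is

$$n^\star(d,k)=\min\Big\{k^{\rho}\,d^{\max\{1,\lambda/2\}}\;:\;(\lambda,\rho)\text{ is in the convex hull of the points }(\ell,r(\ell))\Big\}.$$

A polynomial-time algorithm attains regret $\beta$ from $\widetilde O(n^\star)+O(kd/\beta)$ examples (Theorem 4.2). With $d^{-\epsilon}n^\star$ examples, no predictor of degree $d^{\delta}$ in the training features does asymptotically better than a constant, however it processes the label averages (Theorem 5.1).

For instance, for $y=\sigma(z)+\text{Gaussian noise}$ and constant $\beta$, the sample sizes are as follows, up to logarithms.

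| $\sigma$ | Efficient, $k=1$ | Exhaustive search | Efficient ($n^\star$) |
|---|---|---|---|
| $\mathrm{He}_2$ | $d$ | $kd$ | $kd$ |
| $\mathrm{He}_3$ | $d$ | $kd$ | $\min\{k^2d,\ kd^{3/2}\}$ |
| $\mathrm{He}_3+\mathrm{He}_4$ | $d$ | $kd$ | $\min\{k^{3/2}d,\ kd^{3/2}\}$ |
| $\mathrm{He}_4+\mathrm{He}_5$ | $d$ | $kd$ | $\min\{k^{5/3}d,\ kd^{2}\}$ |

Aggregation can therefore open a polynomial gap between statistics and computation in a problem that had none. For links learnable from $\widetilde O(d)$ individual labels, we determine exactly which powers of $k$ occur as the price when $k$ is a small power of $d$. No exponent lies strictly between $1$ and $3/2$ (Corollary 6.1).

### 1.1 Related work

Guarantees for random bags were given by Busa-Fekete et al. (2023) and Li et al. (2024), and sharpened by Busa-Fekete et al. (2025). Applebaum et al. (2025) extend the linear dependence on $k$ to general losses and to totals of integer labels. Applied to our class, these approaches need a search over a cover of size exponential in $d$. We borrow from Busa-Fekete et al. (2025) the observation that a centered bag sum, scaled by $k^{-1/2}$, has variance independent of $k$.

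Javanmard et al. (2024) analyze linear regression from aggregate responses, and Brahmbhatt et al. (2023) learn Gaussian halfspaces from bags efficiently. The hardness results of Fish and Reyzin (2017) and Saket (2021) concern worst-case instances.

Without aggregation, our model is the Gaussian single-index model. Methods that only correlate with the label are governed by the *information exponent* (Dudeja and Hsu, 2018; Ben Arous et al., 2021; Damian et al., 2023). Transforming the label can help greatly (Chen and Meka, 2020), and Damian et al. (2024) show that the relevant quantity is then the *generative exponent*. Their threshold is the case $k=1$ of our formula. Joshi et al. (2025) allow dimension-dependent links and treat one harmonic degree at a time. The low-degree bounds of these last two papers concern detection, which with bags can be polynomially easier than learning.

The closest precedent for our exponents is Defilippis et al. (2026). For even links, with $n$ proportional to $d$, they show that a "noise sensitivity exponent" controls the threshold of message passing at high noise. In our notation it is $r(2)$, a single point of the polygon. Arnaboldi et al. (2025) study gradient descent for labels that depend on a sequence of projections. Here the length $k$ of the sequence grows with $d$, and the dependence on it is the object of study.

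Our algorithm uses the partial trace of Hopkins et al. (2016), as do Damian et al. (2024). It also uses the fact that weak side information can start a tensor iteration (Montanari and Richard, 2014). Our lower bound is in the estimation framework of Schramm and Wein (2022). It uses the dual certificates, and the cancellation of disconnected terms, of Sohn and Wein (2025). What we add is an estimate of what a label total reveals at every Hermite order, and a certificate that needs no additive noise in the features.

## 2 Preliminaries

Let $d\ge4$, let $x\sim N(0,I_d)$, and let $w$ be an unknown unit vector. The conditional law of $y\in\mathbb R$ given $x$ depends only on $z=w\cdot x$. The joint law of $(z,y)$ is called the *link*. It is fixed and known, and the constants $c,C$ and the $O(\cdot)$ notation may depend on it.

The learner observes $m$ independent bags $(x_{j,1},\dots,x_{j,k},\alpha_j)$ of i.i.d. examples, where $\alpha_j=\frac1k\sum_i y_{j,i}$. We set $n=mk$ and $\eta(z)=\mathbb E[y\mid z]$. The regret of a predictor $h$ under square loss is
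$$\mathcal R(h)=\mathbb E_x\big(h(x)-\eta(w\cdot x)\big)^2 .$$
The best constant predictor has regret $\operatorname{Var}(\eta(z))$.

Let $\mathrm{He}_\ell$ be the monic Hermite polynomials, and write $\eta=\sum_j c_j\mathrm{He}_j/\sqrt{j!}$. The following is assumed throughout.

**Assumption 1.** All moments of $y$ are finite, $\eta$ is not constant, and $\sum_j jc_j^2<\infty$ (that is, $\mathbb E\,\eta'(z)^2<\infty$).

For $\ell\ge1$ define
$$r(\ell)=\min\{r\ge1:\mathbb E[y^r\mathrm{He}_\ell(z)]\ne0\}\in\{1,2,\dots,\infty\}.$$
The information exponent $L$ is the least $\ell$ with $r(\ell)=1$. The generative exponent $L_0\le L$ is the least $\ell\ge1$ for which $\mathbb E[\mathrm{He}_\ell(z)\mid y]$ is not almost surely zero. Set
$$\mathcal P=\{(\ell,r(\ell)):\ell\le L,\ r(\ell)<\infty\},\qquad n^\star=\min_{(\lambda,\rho)\in\operatorname{conv}\mathcal P}k^\rho d^{\max\{1,\lambda/2\}} .$$
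Points with $\ell>L$ would not change the minimum. The corresponding number of bags $m^\star=n^\star/k$ satisfies $d\le m^\star\le d^{\max\{1,L/2\}}$.

We will use a dual form of this definition. For $0<q\le1$, let
$$\xi(q)=\max_{(\ell,r)\in\mathcal P}k^{1-r}q^\ell ,$$
and let $\ell(q)$ be an order attaining the maximum. Note that $q^L\le\xi(q)\le1$. The logarithm of $dk^{\rho-1}q^{2-\lambda}$ is affine in $\log q$ and affine in $(\lambda,\rho)$, so the minimax theorem gives
$$m^\star=\max_{d^{-1/2}\le q\le1}\ \frac{dq^2}{\xi(q)}. \tag{1}$$

The lower bound needs some regularity. For example, a sum of labels in $\{0,1,\sqrt2\}$ reveals their whole histogram.

**Assumption 2.** We have $r(L_0)<\infty$, and one of the following holds.

- (G) $y=g+\varepsilon$, where $\varepsilon\sim N(0,\nu^2)$ is independent of $(z,g)$ and $\nu>0$.
- (I) $y$ takes finitely many values, all integers, and two consecutive integers have positive probability.

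The condition $r(L_0)<\infty$ is automatic if $|y|$ has an exponential moment, since polynomials are then dense in $L^2$ of its law. Binary labels fall under (I).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$. The contraction of a tensor $T$ with $U$ that leaves one or two free indices is $T[U,\cdot]$ or $T[U,\cdot,\cdot]$. The Hermite tensor $H_\ell(x)$ has entry $\prod_c\mathrm{He}_{a_c}(x_c)$ at $(i_1,\dots,i_\ell)$, where $a_c$ counts the occurrences of $c$. It satisfies the standard relations
$$\mathbb E[H_\ell(x)\mid w\cdot x=z]=\mathrm{He}_\ell(z)\,w^{\otimes\ell},\qquad \mathbb E\langle H_\ell(x),U\rangle^2\le\ell!\,\|U\|^2. \tag{2}$$

## 3 Warmup: A Link with Two Hermite Terms

We first record that a factor $k$ suffices when computation is free, as the earlier literature leads one to expect. All proofs are in the appendix.

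**Proposition 3.1.** *For every $k$ and $\beta\in(0,1]$, an exponential-time algorithm attains regret at most $\beta$ with probability $0.9$ from $n=O(kd/\beta)$ examples.*

Now take $y=\mathrm{He}_3(z)+\mathrm{He}_4(z)+\varepsilon$ with Gaussian noise $\varepsilon$. We explain informally where the exponent $3/2$ comes from.

The label is uncorrelated with $z$, but $\mathbb E[y^2z]=48$. With individual labels, averaging $y^2x$ therefore finds $w$ from $O(d)$ examples. With bags, we can only square the total. The useful term $y_i^2$ is then buried among cross terms, and $m$ bags give a unit vector $u$ with squared overlap $q=(u\cdot w)^2\approx m/(kd)$. This route alone needs $kd$ bags.

Alternatively, we can correlate the total with $H_3$. This loses nothing per bag, but it leaves a tensor problem of order three, for which known efficient methods need $d^{3/2}$ bags.

The two routes can be combined. One step of tensor power iteration turns squared overlap $q$ into about $mq^2/d$, which is an improvement once $q\gg d/m$. The first route supplies such a start when $m/(kd)\gg d/m$, that is, when $m\gg d\sqrt k$.

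This agrees with the formula. Here $\mathcal P=\{(1,2),(2,2),(3,1)\}$, and the midpoint of the first and last points is $(2,3/2)$. Hence $n^\star=\min\{k^{3/2}d,\ kd^{3/2}\}$.

## 4 A Polynomial-Time Algorithm

Fix an order $L'$ with $r(L')=1$, chosen odd if possible. If no odd choice exists, then $\eta$ is an even function. Call $\ell$ *usable* if $(\ell,r(\ell))\in\mathcal P$ or $\ell=L'$.

Given a function $\psi_\ell$ of the label average, let $\kappa_\ell=\sqrt k\,\mathbb E[\psi_\ell(\alpha_1)\mathrm{He}_\ell(w\cdot x_{1,1})]$. This number does not depend on $w$. From $b$ bags we form
$$\widehat T_\ell=\frac1{b\,\kappa_\ell}\sum_{j=1}^b\psi_\ell(\alpha_j)\,\frac1{\sqrt k}\sum_{i=1}^kH_\ell(x_{j,i}).$$

**Lemma 4.1.** *There is a constant $t>0$ such that, for every $k$ and every usable $\ell$, one of the four functions $\psi_\ell(\alpha)=\pm\cos(t\sqrt k\alpha)$, $\pm\sin(t\sqrt k\alpha)$ has the following properties. Let $\Delta=\widehat T_\ell-w^{\otimes\ell}$ and $\sigma_\ell^2=k^{r(\ell)-1}/b$. For every $p\ge2$ and every fixed tensor $U$,*
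$$\|\langle\Delta,U\rangle\|_p\le C_p\,\sigma_\ell\|U\|. \tag{3}$$
*If $\ell$ is even and $b\ge d$, then also*
$$\Big\|\,\big\|\Delta[I^{\otimes(\ell/2-1)},\cdot,\cdot]\big\|_{\rm op}\Big\|_p\le C_p\,\sigma_\ell\,d^{\ell/4}(\log b)^{\ell/2+1}. \tag{4}$$

The choice of $\psi_\ell$ depends only on the link and on $k$. Algorithm 1 maintains a lower bound $q$ on the squared overlap, and always uses the order that is most informative at that overlap.

> **Algorithm 1.** Every tensor is computed on fresh bags: $b$ of them in Steps 1 and 2, and $b'$ in Step 3.
>
> 1. Set $q=d^{-1/2}$ and $\ell=\ell(q)$. If $\ell$ is odd, let $u$ be $\widehat T_\ell[I^{\otimes(\ell-1)/2},\cdot]$, normalized. If $\ell$ is even, let $u$ be a top unit eigenvector of $\widehat T_\ell[I^{\otimes(\ell/2-1)},\cdot,\cdot]$.
> 2. While $q<1/2$: set $\ell=\ell(q)$, replace $u$ by $\widehat T_\ell[u^{\otimes(\ell-1)},\cdot]$, normalized, and replace $q$ by $\min\{2q,1/2\}$.
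> 3. Let $\widehat w$ be $\widehat T_{L'}[u^{\otimes(L'-1)},\cdot]$, normalized. Output $\widehat h(x)=\eta(\widehat w\cdot x)$.

**Theorem 4.2.** *For every $k\ge1$ and $\beta\in(0,1]$, Algorithm 1 with suitable $b,b'$ runs in time polynomial in $n$ and $d$, and attains $\mathcal R(\widehat h)\le\beta$ with probability at least $0.9$ from*
$$n=O\Big(n^\star(d,k)\log^{L+3}d+\frac{kd}{\beta}\Big)$$
*examples.*

*Proof sketch.* By (3), a step of order $\ell$ turns squared overlap $q$ into roughly $bk^{1-r(\ell)}q^{\ell-1}/d$. The best order gives $b\,\xi(q)/(dq)$. By (1), this exceeds $2q$ throughout $[d^{-1/2},1]$ once $b\gg m^\star$. The partial trace in Step 1 behaves like a step from squared overlap $d^{-1/2}$. ∎

The term $kd/\beta$ has the dependence on $k$ and $\beta$ found by Busa-Fekete et al. (2025). The whole extra cost lies in reaching constant overlap.

## 5 Low-Degree Learners

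Let $X\in\mathbb R^{n\times d}$ collect the training features. A learner has *degree $D$* if its prediction at a test point $x_0$ is $f(X,\alpha_1,\dots,\alpha_m,x_0)$, where $f$ is a polynomial of degree at most $D$ in $X$. The coefficients may be arbitrary measurable functions of the label averages and of $x_0$. Failure of this class is a standard form of evidence for computational hardness (Schramm and Wein, 2022).

**Theorem 5.1.** *Fix $\epsilon\in(0,1]$, set $\delta=\epsilon/(10L+20)$, and let $w$ be uniform on the sphere.*

*(a) Suppose Assumption 2 holds, $\log k\le d^\delta$, and $n\le d^{-\epsilon}n^\star(d,k)$. Then every learner of degree at most $d^\delta$ has*
$$\mathbb E\,\mathcal R(\widehat h)\ge\operatorname{Var}(\eta(z))-o(1),$$
*where $o(1)\to0$ as $d\to\infty$, uniformly in $k$, $n$ and the learner.*

*(b) For every $\beta>0$ there is a constant $D$, independent of $d$ and $k$, with the following property. If $d$ is large and $n\ge d^{\epsilon}n^\star(d,k)$, then some learner of degree $D$ has $\mathbb E\,\mathcal R(\widehat h)\le\beta$.*

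Aggregation enters the proof of (a) through one estimate. For a single bag, let $\mathbf z=(z_1,\dots,z_k)$ be the hidden projections and $Y=y_1+\dots+y_k$ the total. Define
$$\Lambda_\ell=\big\|\mathbb E[H_\ell(\mathbf z)\mid Y]\big\|^2 .$$
This is a sum of $k^\ell$ terms, and it includes all interactions between different examples of the bag.

**Lemma 5.2.** *Under Assumption 2, for all $k$, all $q\in(0,1]$, and all positive integers $\ell_1,\dots,\ell_s$ with sum $\ell$,*
$$\mathbb E[\Lambda_{\ell_1}\cdots\Lambda_{\ell_s}]\le(C\ell^2\log2k)^\ell\ \xi(q)\,q^{-\ell}.$$

*Proof sketch of Theorem 5.1(a).* By rotation invariance we may choose any prior on unit vectors. We choose one with a single nonzero coordinate in each of many small blocks. Columns of $X$ on which $w$ vanishes are exactly Gaussian, even given the labels. From them we build a random variable of small norm that has the same correlation with every low-degree polynomial as a given monomial in $w$. Its squared norm is bounded by a sum over connected graphs whose vertices are bags and blocks. Lemma 5.2 bounds the weight of a bag, and the sum is small when $q$ is near the maximizer in (1). ∎

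A lower bound for detection could not give this theorem. In the example of Section 3, the inner product of two independent copies of $\widehat T_1$ detects that labels depend on features from $O(k^2\sqrt d)$ examples. This is far below $k^{3/2}d$ when $k\ll d$.

## 6 The Possible Prices

Define the *price of aggregation* as $\Pi=n^\star(d,k)/n^\star(d,1)$. Under Assumption 2 the denominator is $d^{\max\{1,L_0/2\}}$.

**Corollary 6.1.** *Let Assumption 2 hold, and let $k\ge2$.*

*(a) We have $\Pi\ge k$, with equality if and only if $L\le2$ or $L=L_0$. In particular, $\Pi=k$ for binary labels.*

*(b) If $k\ge d^{(L-1)/2}$, then $n^\star=k\,d^{\max\{1,L/2\}}$.*

*(c) Suppose $L_0\le2$. There is an exponent $\theta$, depending only on the link, such that $\Pi=k^\theta$ whenever $k\le d^{1/(2r(L_0))}$. The exponents that occur are exactly*
$$\theta=r-\frac sj,\qquad r,s,j\text{ integers},\quad 0\le s<r,\quad j\ge2,$$
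*and each occurs with labels in $\{0,\dots,r\}$. Those not exceeding $2$ are $1,\frac32,\frac53,\frac74,\dots$ and $2$.*

Part (b) gives the information exponent an operational meaning. With individual labels, it limits only methods that do not transform the label. With large bags, it limits all low-degree learners.

The corollary also bears on what an aggregator should release. Suppose each label is replaced, before averaging, by the indicator that $\mathbb E[\mathrm{He}_{L_0}(z)\mid y]>0$. The new link has information exponent $L_0$. Steps 1 and 2 of Algorithm 1, which do not use the smoothness of $\eta$, then reach constant overlap from $\widetilde O(kd^{\max\{1,L_0/2\}})$ examples. Averaging one well-chosen bit can thus be polynomially better than averaging the label itself.

## 7 Conclusions, Limitations, and Open Questions

We have determined how the number of examples needed to learn one neuron depends on the bag size, through an efficient algorithm and a matching low-degree lower bound. The factor $k$ persists for binary labels, and can fail as soon as labels take three values. The main limitations are the following.

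- Theorem 5.1 is unconditional for polynomial learners. For all polynomial-time algorithms it is only evidence, and the low-degree heuristic fails on some other problems (e.g., Jia and Vijayaraghavan, 2026).
- The features are Gaussian, and the link is fixed and known. Models with several hidden directions remain open.
- We do not know whether gradient training of a network on a bag-level loss can reach $n^\star$.

## A Proofs for Sections 3 and 4

We use three known inequalities, each for $p\ge2$.

- **Hypercontractivity** (O'Donnell, 2014, Chapters 9 and 11). A polynomial $f$ of degree $\ell$ in independent standard Gaussians, or in uniform signs, has $\|f\|_p\le(p-1)^{\ell/2}\|f\|_2$.
- **Marcinkiewicz–Zygmund.** The average of $b$ independent copies of a centered variable $Z$ has $L^p$ norm at most $C_pb^{-1/2}\|Z\|_p$.
- **Matrix moments** (Chen, Gittens and Tropp, 2012, Theorem A.1, with symmetrization). Independent symmetric $d\times d$ matrices $Z_j$ satisfy
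$$\Big\|\,\big\|\textstyle\sum_j(Z_j-\mathbb EZ_j)\big\|_{\rm op}\Big\|_p\le C_p\Big(\sqrt{\log d}\,\big\|\sum_j\mathbb EZ_j^2\big\|_{\rm op}^{1/2}+\log d\,\big\|\max_j\|Z_j\|_{\rm op}\big\|_p\Big).$$

### A.1 Proof of Lemma 4.1

Let $\chi(u)=\mathbb Ee^{\mathrm iuy}$ and $\chi_\ell(u)=\mathbb E[e^{\mathrm iuy}\mathrm{He}_\ell(z)]$. Within one bag, independence gives
$$\mathbb E\big[e^{\mathrm it\sqrt k\alpha}\mathrm{He}_\ell(z_1)\big]=\chi(t/\sqrt k)^{k-1}\,\chi_\ell(t/\sqrt k).$$
Since $|\chi(u)|^2\ge1-u^2\operatorname{Var}(y)$, the first factor has modulus at least $1/2$ for all $k$ when $t$ is small. The first nonzero Taylor coefficient of $\chi_\ell$ has order $r(\ell)$. So, for small $t$, we have $|\chi_\ell(u)|\ge c|u|^{r(\ell)}$ on $[-t,t]$ for each of the finitely many usable $\ell$.

Taking the real or imaginary part with the right sign gives $\kappa_\ell\ge c\,k^{(1-r(\ell))/2}$, that is, $1/(\kappa_\ell\sqrt b)\le C\sigma_\ell$. The labels are independent of the features given the projections, so (2) gives $\mathbb E\widehat T_\ell=w^{\otimes\ell}$.

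The variable $k^{-1/2}\sum_i\langle H_\ell(x_i),U\rangle$ is a Gaussian polynomial of degree $\ell$. Its summands are independent and centered, so its second moment is at most $\ell!\|U\|^2$. Since $|\psi_\ell|\le1$, the first two inequalities above give (3).

For (4), let $F(x)=H_\ell(x)[I^{\otimes(\ell/2-1)},\cdot,\cdot]$ and $F_j=k^{-1/2}\sum_iF(x_{j,i})$. By (2), $\mathbb E\|F_j\|^2\le\ell!\,d^{\ell/2+1}$. By rotation invariance $\mathbb EF_j^2$ is a multiple of $I$, so it is at most $\ell!\,d^{\ell/2}I$. Hypercontractivity with exponent $\max\{p,\log b\}$ gives
$$\big\|\max_{j\le b}\|F_j\|\big\|_p\le C_p(\log b)^{\ell/2}d^{\ell/4+1/2}.$$
Apply the matrix inequality to $Z_j=\psi_\ell(\alpha_j)F_j$, using $Z_j^2\preceq F_j^2$ and $d\le b$, and divide by $b\kappa_\ell$. ∎

### A.2 Proof of Theorem 4.2

Let $b=\lceil Am^\star\rceil$ with $A\ge1$. For $q\in[d^{-1/2},1]$ and $\ell=\ell(q)$, equation (1) gives
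$$\sigma_\ell^2\le q^{\ell-2}/(Ad). \tag{5}$$
For a fixed tensor $U$ of order $\ell-1$, write $\widehat T_\ell[U,\cdot]=sw+e$ with $s=\langle U,w^{\otimes(\ell-1)}\rangle$. Applying (3) to each coordinate of $e$ and to $e\cdot w$, and using $qd\ge1$, we get
$$\|e\|_p\le C_p\frac{\|U\|\,q^{(\ell-1)/2}}{\sqrt{Aq}},\qquad\|e\cdot w\|_p\le C_p\frac{\|U\|\,q^{(\ell-1)/2}}{\sqrt A}. \tag{6}$$

We show that the algorithm maintains $(u\cdot w)^2\ge q$.

*Vector steps.* In Step 2, the invariant gives $\|U\|q^{(\ell-1)/2}\le|s|$. The same holds in the odd case of Step 1, where $s=1$ and $\|U\|=d^{(\ell-1)/4}$. By (6) and Markov's inequality, with probability $1-C/A$ we have $|e\cdot w|\le|s|/2$ and $\|e\|^2\le s^2/(16q)$. The squared tangent of the angle between $sw+e$ and $w$ is then at most $1/(4q)$. So the new squared overlap is at least
$$\frac{4q}{1+4q}\ge\min\{2q,1/2\}.$$

*The matrix step.* In the even case of Step 1, (4) and (5) show that the matrix is within $1/4$ of $ww^\top$ in operator norm, with probability $1-C(\log b)^{L+2}/A$. Its top eigenvector then has $(u\cdot w)^2\ge1/2$.

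There are $O(\log d)$ steps, and $\log m^\star=O(\log d)$. Take $A$ to be a large multiple of $\log^{L+2}d$. Then, with probability $0.95$, Step 2 ends with $(u\cdot w)^2\ge1/2$.

*The last step.* In Step 3 we have $|s|\ge2^{-(L'-1)/2}$, and (3) gives $\mathbb E\|e\|^2\le Cd/b'$. Also $\|\widehat w-\operatorname{sign}(s)w\|\le2\|e\|/|s|$. If $L'$ is odd, then $s>0$. Otherwise $\eta$ is even, and the sign of $\widehat w$ does not affect $\widehat h$. We may therefore assume that $\|\widehat w-w\|^2\le Cd/b'$ with probability $0.95$. Finally,
$$\mathcal R(\widehat h)=2\sum_jc_j^2\big(1-(\widehat w\cdot w)^j\big)\le\|\widehat w-w\|^2\sum_jjc_j^2,$$
so $b'=O(d/\beta)$ suffices. All tensors have constant order, so the running time is polynomial. ∎

### A.3 Proof of Proposition 3.1

Take an $\epsilon_0$-net of the sphere of size at most $(3/\epsilon_0)^d$. For $u$ in the net, the statistic $\langle\widehat T_L,u^{\otimes L}\rangle$ computed from one bag has mean $(u\cdot w)^L$ and variance $O(1)$. For constant $\epsilon_0$, the median of means estimates all these means to within $\epsilon_0$ from $O(d)$ bags, with probability $0.95$. If $\epsilon_0$ is small, the point with the largest estimate has $(u\cdot w)^2\ge1/2$. Finish with Step 3 of Algorithm 1. ∎

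## B Proofs for Section 5

### B.1 Proof of Lemma 5.2

We first bound one entry of $\mathbb E[H_\ell(\mathbf z)\mid Y]$.

**Lemma B.1.** *Fix $p\ge1$, positive integers $a_1,\dots,a_s$, and finite integers $1\le r_i\le r(a_i)$. Let $R=\sum_ir_i$ and $Q=\prod_{i\le s}\mathrm{He}_{a_i}(z_i)$. Then $\|\mathbb E[Q\mid Y]\|_p=O(k^{-R/2})$.*

*Proof.* We may assume that $k$ is large. In case (I), write $g_i=y_i$. In both cases $\mathbb E[g^j\mathrm{He}_{a_i}(z)]=0$ for $0\le j<r_i$. In case (G) this holds because $\mathbb E[y^j\mid z,g]$ is a monic polynomial of degree $j$ in $g$.

Let $(z_i',g_i')_{i\le s}$ be independent copies. Let $Q'$ be the corresponding copy of $Q$, and set $\Gamma=\sum_{i\le s}(g_i'-g_i)$. For any function $|\phi|\le1$,
$$\mathbb E[Q\,\phi(Y)]=\mathbb E[Q'\,\phi(Y+\Gamma)]. \tag{7}$$
Fix an integer $J\ge2pR$. We will single out a part of the randomness in $Y$ that is independent of $(Q',\Gamma)$. Writing $\mathbb E_0$ for the expectation over this part, we will show
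$$\mathbb E_0\,\phi(Y+\Gamma)=\sum_{j<J}P_j(\Gamma)\,\mathbb E_0[W_j\phi(Y)]+O\big((1+|\Gamma|^J)k^{-J/2}\big). \tag{8}$$
Here $P_j$ is a polynomial of degree at most $j$. The variable $W_j$ does not involve the copies, and each of its fixed $L^{p'}$ norms is $O(k^{-j/2})$.

*Case (G).* Write $Y=\sum_ig_i+\nu\sqrt k\,Z$ with $Z$ standard normal, and let $\mathbb E_0$ average over $Z$. Expand the shifted normal density by Taylor's formula, bounding the remainder in $L^1(\mathbb R)$. This gives (8) with $P_j(\Gamma)=\Gamma^j/j!$ and $W_j=\mathrm{He}_j(Z)/(\nu\sqrt k)^j$.

*Case (I).* With some fixed probability $\pi>0$, a label can be generated as a fixed integer plus a fair bit. Generate $y_{s+1},\dots,y_k$ in this way. Let $K$ be the number of bits used, let $Z$ be their sum, and let $\mathbb E_0$ average over their values.

The event $K<\pi k/2$ has probability at most $e^{-ck}$. On it we set $W_j=0$, which adds a negligible error to (7). Otherwise, convert the bits to signs, and let $W_j$ be the average of the $\binom Kj$ products of $j$ distinct signs. Then $\mathbb E_0W_j^2=\binom Kj^{-1}$, and hypercontractivity gives the required norms. Moreover, as polynomials in a variable $u$,
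$$\mathbb E_0[W_ju^Z]=\omega^j\,\mathbb E_0[u^Z],\qquad\text{where }\omega=\frac{u-1}{u+1}.$$

Let $P_j(\Gamma)$ be the coefficient of $\omega^j$ in $u^\Gamma=\big(\frac{1+\omega}{1-\omega}\big)^\Gamma$. The Laurent polynomial $(u+1)^J\big(u^\Gamma-\sum_{j<J}P_j(\Gamma)\omega^j\big)$ vanishes to order $J$ at $u=1$. It therefore equals $(u-1)^JG_\Gamma(u)$ for a Laurent polynomial $G_\Gamma$. Hence
$$\mathbb E_0[u^{Z+\Gamma}]=\sum_{j<J}P_j(\Gamma)\,\mathbb E_0[W_ju^Z]+G_\Gamma(u)\,\mathbb E_0[W_Ju^Z].$$
Since $\Gamma$ takes finitely many values, the absolute values of the coefficients of the last term sum to $O(\mathbb E_0|W_J|)=O(k^{-J/2})$. This proves (8).

*Conclusion.* Let $W=\sum_{j<J}W_j\,\mathbb E'[Q'P_j(\Gamma)]$, where $\mathbb E'$ averages over the copies. In a monomial of degree less than $R$ in the $g_i'$, some $g_i'$ has exponent less than $r_i$. So the terms with $j<R$ vanish, and every fixed norm of $W$ is $O(k^{-R/2})$.

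By (7) and (8), the variable $V=\mathbb E[Q\mid Y]-\mathbb E[W\mid Y]$ has $\|V\|_1=O(k^{-J/2})$. All its fixed moments are $O(1)$. By Cauchy–Schwarz,
$$\mathbb E|V|^p\le(\mathbb E|V|)^{1/2}\,(\mathbb E|V|^{2p-1})^{1/2}=O(k^{-J/4}).$$
Since $J\ge2pR$, the lemma follows. ∎

We now prove Lemma 5.2 in two ranges.

**Orders $\ell<L$.** Group the entries of $H_\ell(\mathbf z)$ by their pattern of equal indices. A pattern with $s'$ distinct indices, of multiplicities $a_1,\dots,a_{s'}$, has at most $k^{s'}$ entries.

If some $a_i<L_0$, these entries have conditional mean zero given all the labels, and hence given $Y$. Otherwise set $r_i=\min\{r(a_i),r(L_0)\}$, so that $k^{1-r_i}q^{a_i}\le\xi(q)$. By Lemma B.1, the pattern contributes to $\|\Lambda_\ell\|_p$ at most
$$C_p\prod_ik^{1-r_i}\le C_p\,\xi(q)^{s'}q^{-\ell}\le C_p\,\xi(q)\,q^{-\ell}.$$
The bound for a product follows from Hölder's inequality and $\xi(q)\le1$.

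**Orders $\ell\ge L$.** Now $\xi(q)q^{-\ell}\ge1$, so it suffices to prove the bound without this factor.

Let $f$ be the mass function of $S=Y$ in case (I), and the density of $S=(Y-\mathbb EY)/(\nu\sqrt k)$ in case (G). In both cases the corresponding function conditional on $\mathbf z$ is at most $1$. So, given $Y$, the law of $\mathbf z$ has density at most $e^V$ with respect to $N(0,I_k)$, where $V=\max\{1,\log(1/f(S))\}$.

For a unit tensor $U$ of order $a$, Jensen's inequality and hypercontractivity with exponent $2V$ give
$$\big|\mathbb E[\langle H_a(\mathbf z),U\rangle\mid Y]\big|\le\sqrt e\,(2V)^{a/2}\sqrt{a!}.$$
Thus $\Lambda_a\le(2eaV)^a$, and the product in the lemma is at most $(2e\ell V)^\ell$.

Let $v\ge1$. In case (I), $S$ takes $O(k)$ values, so $\mathbb P(V>v)\le Cke^{-v}$. In case (G), $S$ has bounded variance, so
$$\mathbb P(V>v)\le\mathbb P(|S|>e^{v/3})+2e^{v/3}e^{-v}\le Ce^{-2v/3}.$$
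In either case $\mathbb EV^\ell\le(C\ell\log2k)^\ell$, which completes the proof. ∎

### B.2 Proof of Theorem 5.1(a)

**Choice of $q$.** Set $\gamma=10\delta=\epsilon/(L+2)$. As a function of $\log q$, the logarithm of $dq^2/\xi(q)$ is $L$-Lipschitz. Let $q$ be the larger of $d^{-1/2+\gamma}$ and a maximizer in (1). Then $dq^2/\xi(q)\ge d^{-L\gamma}m^\star\ge d^{2\gamma}m$. Thus
$$q\le1,\qquad dq^2\ge d^{2\gamma},\qquad m\,\xi(q)\le d^{-2\gamma}\,dq^2. \tag{9}$$

**The prior.** Let $D=\lfloor d^\delta\rfloor$. Split the $d$ columns into $N\ge d/(4D)$ blocks, with sizes between $2D$ and $4D$. Independently in each block, choose one *active* column and one sign uniformly. Let $w$ equal $\pm N^{-1/2}$ on active columns and $0$ elsewhere.

It suffices to prove the bound for this prior. Indeed, a uniformly random rotation of $w$ is uniform on the sphere, and any fixed rotation of the features preserves the degree of a learner.

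For a matrix $\mathbf b$ of nonnegative integers, of size $n\times d$, let $|\mathbf b|$ be the sum of its entries and $|\mathbf b_i|$ the sum of row $i$. Define
$$\mathbf b!=\prod_{i,c}\mathbf b_{ic}!,\qquad h_{\mathbf b}=\frac1{\sqrt{\mathbf b!}}\prod_{i,c}\mathrm{He}_{\mathbf b_{ic}}(X_{ic}),\qquad w^{\mathbf b}=\prod_{i,c}w_c^{\mathbf b_{ic}}.$$
The $h_{\mathbf b}$ with $|\mathbf b|\le D$ span the polynomials of degree at most $D$. Let $\mathbf Y$ be the vector of bag totals. The projections and labels are jointly independent of $w$, so (2) gives
$$\mathbb E[h_{\mathbf b}\mid w,\mathbf Y]=\mu_{\mathbf b}\,w^{\mathbf b},\qquad\mu_{\mathbf b}=\frac1{\sqrt{\mathbf b!}}\,\mathbb E\Big[\prod_i\mathrm{He}_{|\mathbf b_i|}(z_i)\,\Big|\,\mathbf Y\Big].$$
The coefficient $\mu_{\mathbf b}$ factors over bags.

**The certificate.** For $|\mathbf a|\le D$, let $I_{\mathbf a}$ be the event that all nonzero columns of $\mathbf a$ are inactive. A union bound gives $\mathbb P(I_{\mathbf a})\ge1/2$. Set $\phi_{\mathbf a}=h_{\mathbf a}\mathbf 1_{I_{\mathbf a}}/\mathbb P(I_{\mathbf a})$. Write $\mathbf a\sqsubseteq\mathbf b$ if $\mathbf a$ is obtained from $\mathbf b$ by setting some columns to zero, and $\mathbf a\sqsubset\mathbf b$ if also $\mathbf a\ne\mathbf b$.

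Given $w$, the inactive columns of $X$ are standard Gaussian, and are independent of each other, of the remaining columns, and of $\mathbf Y$. So, given $\mathbf Y$, the $\phi_{\mathbf a}$ are orthogonal with second moments at most $2$, and
$$M_{\mathbf{ba}}:=\mathbb E[h_{\mathbf b}\phi_{\mathbf a}\mid\mathbf Y]=\mathbf 1\{\mathbf a\sqsubseteq\mathbf b\}\ \mu_{\mathbf b-\mathbf a}\ \mathbb E[w^{\mathbf b-\mathbf a}\mid I_{\mathbf a}].$$
In particular $M_{\mathbf{bb}}=1$.

Fix $j\ge1$, with $j\le D$, and a target $\tau=w_{i_1}\cdots w_{i_j}$. Let $\vartheta_{\mathbf b}=\mathbb E[\tau h_{\mathbf b}\mid\mathbf Y]=\mu_{\mathbf b}\,\mathbb E[\tau w^{\mathbf b}]$. Define functions $u_{\mathbf b}$ of $\mathbf Y$ recursively, and a random variable $W_\tau$, by
$$u_{\mathbf b}=\vartheta_{\mathbf b}-\sum_{\mathbf a\sqsubset\mathbf b}M_{\mathbf{ba}}u_{\mathbf a},\qquad W_\tau=\sum_{|\mathbf a|\le D}u_{\mathbf a}\phi_{\mathbf a}.$$
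For every polynomial $f$ of degree at most $D$, we then have
$$\mathbb E[f(X)\,\tau\mid\mathbf Y]=\mathbb E[f(X)\,W_\tau\mid\mathbf Y],\qquad\mathbb EW_\tau^2\le2\sum_{|\mathbf b|\le D}\mathbb Eu_{\mathbf b}^2. \tag{10}$$

**Size of the coefficients.** Let $e=|\mathbf b|$ and $\bar e=e+j$. Unrolling the recursion gives
$$u_{\mathbf b}=\sum_{\mathbf a_0\sqsubset\dots\sqsubset\mathbf a_s=\mathbf b}(-1)^s\,\vartheta_{\mathbf a_0}\prod_{i=1}^sM_{\mathbf a_i\mathbf a_{i-1}}. \tag{11}$$
Call $\mathbf a_0,\mathbf a_1-\mathbf a_0,\dots,\mathbf a_s-\mathbf a_{s-1}$ the *parts* of the chain. A chain is determined by the part to which each nonzero column belongs. So there are at most $(e+1)^e\le\bar e^{\,\bar e}$ chains. Since $|w_c|\le N^{-1/2}$, Cauchy–Schwarz gives
$$u_{\mathbf b}^2\le\bar e^{\,\bar e}\,N^{-\bar e}\sum_{\text{chains}}\ \prod_{\text{parts }\mathbf g}\mu_{\mathbf g}^2. \tag{12}$$

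**Vanishing coefficients.** Associate a multigraph with $(\tau,\mathbf b)$. For each $(i,c)$, put $\mathbf b_{ic}$ edges between the bag of row $i$ and the block of column $c$. Add a root, joined by one edge to the block of each of $i_1,\dots,i_j$. Discard isolated vertices. The graph has $\bar e$ edges and, say, $t$ bags and $v$ blocks. We claim that $u_{\mathbf b}=0$ unless
$$2v\le\bar e\qquad\text{and}\qquad t+v\le\bar e. \tag{13}$$

First, the signs of the blocks are uniform and independent of the active positions. So a term of (11) vanishes unless every block has even degree in $\tau w^{\mathbf a_0}$ and in each later part. If $u_{\mathbf b}\ne0$, every block of the graph therefore has degree at least $2$. Each edge meets exactly one block, which gives the first inequality.

For the second, it suffices to show that $u_{\mathbf b}=0$ when the graph is disconnected. We use induction on $|\mathbf b|$. Write $\mathbf b=\mathbf b'+\mathbf g$, where $\mathbf b'$ corresponds to the component of the root and $\mathbf g\ne0$.

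If $\mathbf a\sqsubset\mathbf b$ retains a nonzero column of $\mathbf g$, its graph is disconnected, so $u_{\mathbf a}=0$. The remaining $\mathbf a$ are exactly those with $\mathbf a\sqsubseteq\mathbf b'$. Now $\mathbf g$ shares no bag or block with $\mathbf b'$, and no block with $\tau$. Setting $\zeta=\mu_{\mathbf g}\,\mathbb Ew^{\mathbf g}$, independence gives $\vartheta_{\mathbf b}=\zeta\vartheta_{\mathbf b'}$ and $M_{\mathbf{ba}}=\zeta M_{\mathbf b'\mathbf a}$ for these $\mathbf a$. Hence
$$u_{\mathbf b}=\zeta\Big(\vartheta_{\mathbf b'}-\sum_{\mathbf a\sqsubseteq\mathbf b'}M_{\mathbf b'\mathbf a}u_{\mathbf a}\Big)=0.$$

**Counting.** We sum (12) over all $d^j$ targets and all $\mathbf b$ with given $(e,t,v)$. A matrix $\mathbf b$ together with a chain is determined by a list of $e$ quadruples: a bag, a row within that bag, a column, and a part number. Summing over all such lists can only overcount.

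First fix everything except the rows within bags. Suppose a given bag and part occur together in $a$ quadruples. After dropping the factorials in $\mu_{\mathbf g}^2$, the sum over their $k^a$ choices of rows is the value of $\Lambda_a$ for that bag. Bags are independent, so Lemma 5.2 bounds the expected sum over all rows by
$$(CD^2\log2k)^e\,\xi(q)^t\,q^{-e}.$$

Next, there are at most $m^t\bar e^{\,\bar e}$ choices of bags and $\bar e^{\,\bar e}$ choices of part numbers. There are at most $N^v\bar e^{\,\bar e}(4D)^{\bar e}$ choices of columns, including those of the target. We also have $\bar e\le2D$ and $N^{v-\bar e}\le(4D)^{\bar e}d^{v-\bar e}$. The total contribution of $(e,t,v)$ is therefore at most
$$(CD^8\log2k)^{\bar e}\ \big(m\xi(q)\big)^t\,q^{-e}\,d^{v-\bar e}.$$

Let $s=\bar e-t-v$. By (13), $s\ge0$ and $2(t+s)=2\bar e-2v\ge\bar e\ge e$. So (9) gives
$$\big(m\xi(q)\big)^tq^{-e}d^{v-\bar e}\ \le\ d^{-2\gamma t}\,(dq^2)^{-s}\,q^{2t+2s-e}\ \le\ d^{-2\gamma(t+s)}\ \le\ d^{-\gamma\bar e}.$$
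For each $\bar e$ there are at most $4^{\bar e}$ pairs $(t,v)$. Also $D^8\log2k=O(d^{9\delta})$ and $\gamma=10\delta$. Let $\mathbf W_j$ be the tensor with entries $W_\tau$. By (10),
$$\mathbb E\|\mathbf W_j\|^2\le2\sum_{\bar e\ge j}(Cd^{-\delta})^{\bar e}=O(d^{-\delta}). \tag{14}$$

**From the certificate to regret.** Subtracting a constant from $\widehat h$ and $\eta$, we may assume $c_0=0$. Let $f=\widehat h(x_0)$. We may assume $\|f\|_2<\infty$, since otherwise the regret is infinite. The test point is independent of everything else, so (10) and (2) give
$$\big|\mathbb E[f\,\mathrm{He}_j(w\cdot x_0)]\big|=\big|\mathbb E[f\,\langle\mathbf W_j,H_j(x_0)\rangle]\big|\le\sqrt{j!}\,\|f\|_2\,\|\mathbf W_j\|_2 .$$
For each fixed $J$, (14) now yields
$$\big|\mathbb E[f\,\eta(w\cdot x_0)]\big|\le\|f\|_2\Big(O_J(d^{-\delta/2})+\big(\textstyle\sum_{j>J}c_j^2\big)^{1/2}\Big).$$
Letting $d\to\infty$ and then $J\to\infty$ shows that the left side is $o(1)\|f\|_2$. Therefore
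$$\mathbb E\,\mathcal R(\widehat h)\ge\operatorname{Var}(\eta(z))+\|f\|_2^2-o(1)\|f\|_2\ge\operatorname{Var}(\eta(z))-o(1).\qquad∎$$

### B.3 Proof of Theorem 5.1(b)

We run a version of Algorithm 1 without normalization. It uses a constant number of fresh batches of $b=\lceil Am^\star\rceil$ bags, where $A=d^{\epsilon/2}$. Write $Z=O_*(a)$ if $\|Z\|_p\le C_pa$ for every fixed $p$. Let $\ell_0=\ell(d^{-1/2})$.

*Odd $\ell_0$.* Say that a random vector $v$ has level $q$ if $v\cdot w=1+O_*(A^{-1/2})$ and $v=O_*(q^{-1/2})$. By (6), the vector of Step 1 has level $d^{-1/2}$.

If $v$ has level $q$ and $\ell=\ell(q)$, apply (6) conditionally on $v$. It shows that $\widehat T_\ell[v^{\otimes(\ell-1)},\cdot]$ has level $\min\{Aq,1\}$. After $O(1/\epsilon)$ steps the level is $1$, and one further step gives $v-w=O_*(A^{-1/2})$. Set $V_j=v^{\otimes j}$.

*Even $\ell_0$.* By (4) and (5), the matrix of Step 1 is $ww^\top+E$ with $\|E\|_{\rm op}=O_*(A^{-1/3})$. Let $P$ be its $s$-th power. In the expansion of $P$, every term except $E^s$ has rank at most one, and $\|E^s\|\le\sqrt d\,\|E\|_{\rm op}^s$. So $P-ww^\top=O_*(A^{-1/3})$ for a large constant $s$.

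If $\eta$ is even, only even $j$ matter, and we set $V_j=P^{\otimes j/2}$. Otherwise $L'$ is odd. By (3) and $b\ge Ad$, the vector $v=\widehat T_{L'}[P^{\otimes(L'-1)/2},\cdot]$ then satisfies $v-w=O_*(A^{-1/3})$, and we set $V_j=v^{\otimes j}$.

In all cases, for each fixed $j$ with $c_j\ne0$, the tensor $V_j$ has constant degree in $X$ and $\|V_j-w^{\otimes j}\|_2\to0$. By (2), the predictor
$$c_0+\sum_{j=1}^J\frac{c_j}{\sqrt{j!}}\,\langle V_j,H_j(x_0)\rangle$$
has expected regret at most $o(1)+\sum_{j>J}c_j^2$. Choose $J$ so that the last sum is at most $\beta/2$. ∎

## C Proofs for Section 6

**Part (a).** Every $(\lambda,\rho)\in\operatorname{conv}\mathcal P$ has $\lambda\ge L_0$ and $\rho\ge1$, and the only point with $\rho=1$ is $(L,1)$. So $\Pi\ge k$, with equality exactly when $\max\{2,L\}=\max\{2,L_0\}$. For binary labels, every function of $y$ is affine, so $L=L_0$.

**Part (b).** This is immediate for $L\le2$. For $L\ge3$, every point of $\mathcal P$, and hence of its hull, satisfies $\rho-1\ge(L-\lambda)/(L-1)$. So $k^{\rho-1}d^{\lambda/2}\ge d^{L/2}$, with equality at $(L,1)$.

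**Part (c).** For $\lambda\ge L_0$, let
$$R(\lambda)=\min\{\rho:(\lambda',\rho)\in\operatorname{conv}\mathcal P,\ \lambda'\le\lambda\}.$$
Then $n^\star=\min_{\lambda\ge2}k^{R(\lambda)}d^{\lambda/2}$. The function $R$ is nonincreasing and piecewise linear, with vertices in $\mathcal P$ and values in $[1,r(L_0)]$. Its slopes are therefore at least $-r(L_0)$. For $k\le d^{1/(2r(L_0))}$ the minimum is thus attained at $\lambda=2$, and $\theta=R(2)$.

Either $R(2)$ is an integer, or $(2,R(2))$ lies inside an edge from $(1,r)$ to $(j+1,r-s)$, with $j\ge2$ and $1\le s<r$. This gives the stated form of $\theta$.

For the converse, prescribe finitely many points $(\ell,r_\ell)$ with distinct $\ell$, of which only the rightmost, $(L,1)$, has height $1$. Let $r=\max r_\ell$. By linear independence of the Hermite polynomials, there are smooth compactly supported functions $f_\ell$ with $\mathbb E[f_\ell(z)\mathrm{He}_a(z)]=\mathbf 1\{a=\ell\}$ for $0\le a\le L$. For small $\epsilon_0>0$, define
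$$\mathbb P(y=i\mid z)=\frac1{r+1}+\epsilon_0\sum_\ell(-1)^i\binom{r_\ell}{i}f_\ell(z),\qquad i=0,\dots,r.$$
These numbers are positive and sum to one. For a prescribed $\ell$,
$$\mathbb E[y^a\mathrm{He}_\ell(z)]=\epsilon_0\sum_i(-1)^i\binom{r_\ell}{i}i^a,$$
which is zero for $a<r_\ell$ and nonzero for $a=r_\ell$. For every other $1\le\ell\le L$ we have $\mathbb E[\mathrm{He}_\ell(z)\mid y]=0$. So the link satisfies Assumptions 1 and 2, and $\mathcal P$ is the prescribed set.

To obtain $\theta=1$, prescribe $(1,1)$. For an integer $\theta=r\ge2$, prescribe $(2,r)$ and $(3,1)$. For $\theta=r-s/j$ with $s\ge1$, prescribe $(1,r)$ and $(j+1,r-s)$. If $r-s>1$, add a point $(L,1)$ with $(r-1)/(L-1)\le s/j$, which leaves $R(2)$ unchanged. ∎
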